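\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\MMM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Universally efficient conformal predictive distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal predictive systems are exactly calibrated for IID data, and Vovk showed that they can be universally consistent. We show that they can be strongly universally consistent and, at the same time, nearly as accurate as any given forecasting methods trained on slightly fewer observations. For every data distribution, the root excess continuous ranked probability score grows by at most a factor arbitrarily close to 1 and an unavoidable term of order $n^{-1/2}$.
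\end{abstract}

\section{Introduction}

A conformal predictive system turns training data and a test predictor into a distribution function for the test response. If the observations are IID, the value of this function at the true response is exactly uniform, whatever the sample size. Such systems were introduced by Vovk et al.\ \cite{VSMX}. Their validity does not by itself make them accurate, and the basic distribution-free result about their accuracy is Vovk's theorem \cite{Vovk}: on a standard Borel predictor space there is a universally consistent conformal predictive system. The convergence in that theorem is in probability and comes without a rate. The first two open problems in \cite{Vovk} ask for the best rate and for almost sure convergence.

The best rate depends on the statistical model, so the real question is how much accuracy is lost by insisting that a forecaster be conformal. Answers are known in special cases: for least squares under the Gaussian linear model \cite{VSMX}, and when the forecaster being conformalized is the true conditional distribution function, assumed continuous and strictly increasing \cite[Section~5]{Calibrators}. The usual way of calibrating a general forecaster is to rank its probability integral transforms \cite{KFE,Calibrators,CWZ}. Without regularity assumptions this can ruin an almost perfect forecaster (Example~\ref{ex:calibrator}). There are also online methods that calibrate a forecaster with vanishing regret \cite{MKE,DGT}. They apply to arbitrary data sequences, but their calibration holds only in the long run.

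Our main result (Theorem~\ref{thm:main}) addresses both problems. Let $r_n^2$ be the expected excess continuous ranked probability score for $n$ training observations. For any forecasting systems $G^1,G^2,\ldots$ and any integer $k\ge2$, which may grow slowly with $n$, we construct a strongly universally consistent conformal predictive system $Q$ such that
\[
  r_n(Q,P)\le\Bigl(1+\frac1k\Bigr)r_{n-\lfloor n/k\rfloor}(G^j,P)+24k\sqrt{\frac{\ln(j+2)}{n}}
\]
for all $n$, all $j$, and all data distributions $P$. Consequently, in any model whose minimax risk decreases regularly and more slowly than $n^{-1/2}$, conformal predictive systems attain that risk asymptotically, including the constant (Corollary~\ref{cor:minimax}). The term ``conformal predictive system'' has exactly the meaning that it has in the main theorem of \cite{Vovk}.

The conformity scores are obtained by solving assignment problems, and two earlier ideas are involved. Ndiaye \cite{Ndiaye} ranks vector-valued scores by an optimal assignment that includes the test observation. He describes its solution through the costs of leaving out one reference point and shows that it is monotone; we use the same description. (Random reference points appear, e.g., in \cite{Zhang}.) Ding et al.\ \cite{DGT} calibrate quantile forecasts without regret by adding offsets to them and restoring their order; our cost function comes from reading such offsets as dual variables. To our knowledge, the use of this cost for conformal prediction and the resulting risk bounds are new. The key step bounds the loss of accuracy by the difference between the expected costs of assignment problems of consecutive sizes, and these differences telescope when the size is random.

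Sections~\ref{sec:CPS} and~\ref{sec:risk} contain the definitions. Section~\ref{sec:one} states the risk bound for a single forecasting system (Theorem~\ref{thm:one}), Section~\ref{sec:construction} gives the construction, and Section~\ref{sec:proof-one} proves the bound. The main theorem is stated in Section~\ref{sec:main}, together with a simpler result on almost sure convergence at individual predictors (Theorem~\ref{thm:pointwise}). Both rely on a stability property established in Section~\ref{sec:stability}, and they are proved in Sections~\ref{sec:proof-pointwise} and~\ref{sec:proof-main}. Section~\ref{sec:conclusion} lists what remains open. The appendix shows that the order $n^{-1/2}$ cannot be improved and that almost sure convergence in the online protocol is impossible without averaging.

\section{Conformal predictive systems}
\label{sec:CPS}

We recall the framework of \cite{Vovk}. Throughout, the \emph{predictor space} $\X$ is a nonempty standard Borel space, $\Z:=\X\times\R$, and $U$ is the uniform distribution on $[0,1]$. An \emph{observation} $z=(x,y)\in\Z$ has \emph{predictor} $x$ and \emph{response} $y$. An \emph{extended observation} is a pair $(z,\theta)\in\Z\times[0,1]$. The word ``increasing'' is used in the wide sense.

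\begin{definition}
A \emph{conformity measure} is a measurable rule that, for each $n\ge1$, assigns real \emph{scores} $\alpha_1,\ldots,\alpha_{n+1}$ to any $n+1$ extended observations, so that permuting the extended observations permutes the scores in the same way. Its \emph{conformal transducer} $Q$ outputs the function
\[
  Q_n(y):=\frac{|\{i:\alpha_i<\alpha_{n+1}\}|+\tau\,|\{i:\alpha_i=\alpha_{n+1}\}|}{n+1},
\]
where $\tau\in[0,1]$ and the scores are those of $(z_1,\theta_1),\ldots,(z_n,\theta_n),((x,y),\theta)$. We call $Q$ a \emph{conformal predictive system} if, for all values of the suppressed arguments, $Q_n$ is increasing, $Q_n(-\infty)=0$ when $\tau=0$, and $Q_n(\infty)=1$ when $\tau=1$.
\end{definition}

(The randomized conformity measure of \cite{Vovk} is the function $\alpha_{n+1}$.) The scores $\alpha_i:=y_i$ give the \emph{Dempster--Hill system}. We use it at any sample size for which no other rule is specified.

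Let $P$ be a probability measure on $\Z$ with marginal $P_{\X}$ on $\X$. Unless stated otherwise, $z_i\sim P$, $x\sim P_{\X}$, and $\theta_i,\theta,\tau\sim U$ are all independent, and the \emph{test triple} $(x,\theta,\tau)$ is the same for all $n$. In the \emph{online protocol} the test triple at step $n$ is instead $(x_{n+1},\theta_{n+1},\tau_n)$, with a fresh $\tau_n\sim U$. Validity is automatic: in the online protocol the values $Q_n(y_{n+1})$ are uniform and independent \cite[Theorem~8.1]{ALRW}.

\begin{definition}
A \emph{probability forecasting system} $G$ maps, measurably, training data $z_1,\ldots,z_n$ and a predictor $x$ to a distribution function $G_{n,x}$ on $\R$. No validity is required of it.
\end{definition}

\section{Risk and strong consistency}
\label{sec:risk}

Fix a probability measure $\mu$ on $\R$ with a continuous and strictly increasing distribution function, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The \emph{continuous ranked probability score} with weight $\mu$ \cite{MW} is $\ell(H,y):=\|H-1_{[y,\infty)}\|^2$. If $y$ has distribution function $F$, then
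\begin{equation}\label{eq:proper}
  \Expect\ell(H,y)-\Expect\ell(F,y)=\|H-F\|^2.
\end{equation}
For responses in a bounded interval, taking $\mu$ proportional to Lebesgue measure there gives the unweighted score on that interval. We write $F_x$ for a regular version of the conditional distribution function of the response given the predictor $x$ under $P$.

\begin{definition}
The \emph{risks} of a conformal predictive system $Q$ and of a probability forecasting system $G$ are
\[
  r_n(Q,P):=\bigl(\Expect\|Q_n-F_x\|^2\bigr)^{1/2},
  \qquad
  r_n(G,P):=\bigl(\Expect\|G_{n,x}-F_x\|^2\bigr)^{1/2}.
\]
\end{definition}

As in nonparametric regression \cite{GKKW}, there are two almost sure notions of consistency.

\begin{definition}
A conformal predictive system $Q$ is \emph{strongly consistent} for $P$ if
\begin{equation}\label{eq:strong}
  \Expect\bigl(\|Q_n-F_x\|^2\bigm| z_1,\theta_1,\ldots,z_n,\theta_n\bigr)\to0\quad\text{a.s.}
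\end{equation}
It is \emph{strongly pointwise consistent} for $P$ if $\|Q_n-F_x\|\to0$ a.s. We add ``universally'' when the property holds for every $P$.
\end{definition}

The second property implies the first by bounded convergence. Consistency in the sense of \cite{Vovk} means that, for each bounded continuous $f:\R\to\R$,
\begin{equation}\label{eq:weak}
  \int f\dd Q_n-\int f\dd F_x\to0
\end{equation}
in probability, where $\mathrm{d}Q_n$ is the measure generated by $y\mapsto Q_n(y+)$.

\begin{lemma}\label{lem:modes}
Strong pointwise consistency implies that, almost surely, \eqref{eq:weak} holds for all bounded continuous $f$. Strong consistency implies \eqref{eq:weak} in probability and, in the online protocol,
\begin{equation}\label{eq:online}
  \frac1n\sum_{i=1}^n\|Q_i-F_{x_{i+1}}\|^2\to0\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
The functions $Q_n$ are increasing and $\mu$ has full support, so $\|Q_n-F_x\|\to0$ forces $Q_n\to F_x$ at all continuity points of $F_x$. As the measures $\mathrm{d}Q_n$ have mass at most 1, this gives \eqref{eq:weak}. Under \eqref{eq:strong} we have $r_n(Q,P)\to0$, so the same argument applies along a subsequence of any subsequence. Finally, the terms in \eqref{eq:online} differ from the conditional expectations in \eqref{eq:strong} by bounded martingale differences, whose averages tend to 0 a.s.
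\end{proof}

\section{Conformalizing one forecasting system}
\label{sec:one}

Our first result says that little is lost by making a given forecaster conformal.

\begin{theorem}\label{thm:one}
Let $G$ be a probability forecasting system, and let $k,l,m,n$ be positive integers with $l+2m\le n$. There is a conformal predictive system $Q$ such that, for every probability measure $P$ on $\Z$,
\[
  r_n(Q,P)\le\Bigl(1+\frac1k\Bigr)r_l(G,P)+8\sqrt{\frac{k+1}{m}}.
\]
\end{theorem}

A conformity measure is specified separately for each sample size. One system can therefore serve all $n$, with $G$, $k$, $l$, and $m$ depending on $n$.

In all constructions and proofs below we replace each response by its image under the distribution function of $\mu$. Responses then lie in $(0,1)$, and $\mu=U$. The next example, on this scale, explains why the standard method does not give Theorem~\ref{thm:one}.

\begin{example}\label{ex:calibrator}
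Let $x$ be 0 or 1 with equal probabilities. Let $y=1/2$ if $x=0$ and $y\sim U$ if $x=1$. Suppose the forecast $G_x$ is exact for $x=1$ and is uniform on $[1/2-\delta,1/2]$ for $x=0$, so that its squared risk is $\delta/6$. The conformal calibrator of \cite{Calibrators} uses the scores $G_{x_i}(y_i)$, about half of which equal 1. Its output for $x=1$ therefore converges to $y\mapsto y/2$. Its limiting squared risk is at least $1/24$, however small $\delta$ is.
\end{example}

\section{Assignment conformal predictive systems}
\label{sec:construction}

For an increasing $H:(0,1)\to[0,1]$, the \emph{cost} of assigning a \emph{level} $t\in[0,1]$ to a response $y$ is
\begin{equation}\label{eq:cost}
  c_H(y,t):=\int_0^y(H(w)-t)^+\dd w+\int_y^1(t-H(w))^+\dd w.
\end{equation}
It lies in $[0,1]$, is 1-Lipschitz in $t$, and vanishes at $t=H(y)$. With oriented integrals,
\begin{equation}\label{eq:cost-2}
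  c_H(y,t)=\int_0^1(t-H)^++\int_0^y(H-t)=\sup_{w\in(0,1)}\int_y^w(t-H),
\end{equation}
where the second equality holds because $t-H$ is decreasing.

By splitting binary digits we regard each $\theta_i$ as a triple $(\xi_i,\eta_i,t_i)\in[0,1]^3$, whose components are independent and uniform when $\theta_i\sim U$.

\begin{definition}\label{def:assignment}
Let $G,k,l,m,n$ be as in Theorem~\ref{thm:one}. The \emph{assignment conformity measure} scores $n+1$ extended observations as follows. If two of the $\xi_i$ or two of the $t_i$ coincide, set $\alpha_i:=y_i$ for all $i$. Otherwise, list the observations in increasing order of $\xi_i$, and use this order in the following steps.
\begin{enumerate}
\item
The first two observations are \emph{spare}, and the other $n-1$ are \emph{regular}. Cut the regular ones into consecutive \emph{blocks} of size $m$, adding the remainder to the last block. Each block has between $m$ and $2m-1$ members.
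\item
Colour the members of each block by draws from a P\'olya urn, using their $\eta_i$ as random numbers. The urn starts with $k+1$ colours of weight $1/k$ each. A colour is drawn with probability proportional to its weight, which then increases by 1. The nonempty colour classes of a block are its \emph{folds}.
\item
For each block, train $G$ on the first $l$ regular observations outside it (there are at least $n-2m$), obtaining distribution functions $\hat G_x$, $x\in\X$. For each fold $I$ of the block, let $\sigma$ be the lexicographically first permutation of $I$ that minimizes
\[
  \sum_{i\in I}c_{\hat G_{x_i}}(y_i,t_{\sigma(i)}),
\]
and set $\beta_i:=t_{\sigma(i)}$ for $i\in I$.
\item
The observations with the lexicographically smallest and largest $(y_i,\xi_i)$ among all $n+1$ are \emph{extreme}, and get the scores $-1$ and $2$, respectively. Each non-extreme regular observation gets $\alpha_i:=\beta_i$. The non-extreme spare observations are as many as the extreme regular ones, and take the $\beta_i$ of the latter, in order, as their scores.
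\end{enumerate}
The corresponding transducer is the \emph{assignment system} based on $G$.
\end{definition}

Step~3 is the heart of the construction. Step~2 makes the size of the assignment problem random, and step~4 only serves to give $Q_n$ the required limits.

\begin{lemma}
The assignment system is a conformal predictive system.
\end{lemma}

\begin{proof}
The rule is measurable and does not use the original order of the observations. If there are ties among the $\xi_i$ or the $t_i$, it is the Dempster--Hill rule for every postulated response $y$. Otherwise the scores are distinct and form the set $\{-1,2\}\cup\{t_i:i\text{ regular}\}$, which does not depend on $y$. The test score is $-1$ when $y$ is below all training responses and $2$ when $y$ is above them, which gives the limits. It remains to show that the test score is increasing over the interval of those $y$ for which the test observation is not extreme.

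On that interval the extreme observations do not change. If the test observation is spare, $y$ does not enter steps 1--3, so its score is constant. If it is regular, let $T(y)$ be the level that it gets in step~3. The functions $\hat G$ for its block do not depend on $y$. By \eqref{eq:cost-2}, the total cost of $\sigma$ is $\int_0^y\hat G_x-y\,t_{\sigma(n+1)}$ plus a term free of $y$. Adding the optimality inequalities at $y$ and $y'$ gives $(y'-y)(T(y')-T(y))\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}
\label{sec:proof-one}

The \emph{discrepancy} $D$ of $N$ IID real random variables is the uniform distance between their empirical and true distribution functions. We will use the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Massart} and its integrated form:
\begin{equation}\label{eq:DKW}
  \Prob(D>\delta)\le2e^{-2N\delta^2}\quad(\delta>0),
  \qquad
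  \Expect D^2\le1/N.
\end{equation}

We begin with a \emph{single fold} of a fixed size $N$. Fix $P$ and a measurable family of distribution functions $G_x$, and set
\[
  \rho^2=\rho^2(G):=\int\|G_x-F_x\|^2P_{\X}(\mathrm{d}x).
\]
Let $x_i\sim P_{\X}$ and $u_i,t_i\sim U$, $i=1,\ldots,N$, be independent, and let $y_i:=F_{x_i}^{-1}(u_i)$. Then $(x_i,y_i)\sim P$, and $y_i\le w$ if and only if $u_i\le F_{x_i}(w)$. Let $D$ and $D'$ be the discrepancies of the $t_i$ and of the $u_i$. Set $a_0:=0$ and
\[
  a_N:=\Expect\min_\sigma\sum_{i=1}^N c_{G_{x_i}}(y_i,t_{\sigma(i)}).
\]
Let $T(y)$ be the level assigned to the last observation when $y_N$ is replaced by $y$. The function $T$ is increasing and does not depend on $u_N$.

\begin{lemma}\label{lem:key}
$\Expect\|T-F_{x_N}\|^2\le\rho^2+2\Expect\bigl(D\,\|T-G_{x_N}\|\bigr)+2(a_{N-1}-a_N)$.
\end{lemma}

\begin{proof}
Write $G$ and $F$ for $G_{x_N}$ and $F_{x_N}$. Let $C_j$ be the least cost of assigning the levels other than $t_j$ to the first $N-1$ observations. When the last response is $y$, the least total cost is
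\[
  \Phi(y):=\min_j\bigl(c_G(y,t_j)+C_j\bigr).
\]
Notice that $\Expect C_j=a_{N-1}$ and $\Expect\Phi(y_N)=a_N$.

By \eqref{eq:cost-2}, $\Phi(y)-\int_0^yG$ is the minimum of $N$ affine functions with slopes $-t_j$, and the minimum at $y$ is attained by the one with slope $-T(y)$. So $\Phi$ is Lipschitz and $\Phi'=G-T$ almost everywhere. The function $g_j(y):=c_G(y,t_j)+C_j-\Phi(y)$ is nonnegative and Lipschitz, and $g_j'=T-t_j$ almost everywhere. Applying \eqref{eq:cost-2} to $T$, we get
\[
  c_T(y,t_j)=\sup_w\bigl(g_j(y)-g_j(w)\bigr)\le g_j(y).
\]
Setting $y:=y_N$ and averaging gives
\begin{equation}\label{eq:key}
  \Expect\frac1N\sum_{j=1}^N\bigl(c_T(y_N,t_j)-c_G(y_N,t_j)\bigr)\le a_{N-1}-a_N.
\end{equation}

Now integrate over $y_N\sim F$ with everything else fixed. By \eqref{eq:cost}, for $H\in\{T,G\}$ the mean of $\frac1N\sum_jc_H(y_N,t_j)$ is $\int_0^1\psi_w(H(w))\dd w$, where
\[
  \psi_w(q):=\frac1N\sum_{j=1}^N\bigl((1-F(w))(q-t_j)^++F(w)(t_j-q)^+\bigr).
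\]
If $V$ is the empirical distribution function of the $t_j$, then $\psi_w'(q)=V(q)-F(w)$ for almost all $q$. This is within $D$ of $q-F(w)$, so
\[
  \psi_w(T(w))-\psi_w(G(w))\ge\tfrac12(T-F)^2(w)-\tfrac12(G-F)^2(w)-D\,|T-G|(w).
\]
It remains to integrate over $w$, use $\int|T-G|\le\|T-G\|$, and substitute in \eqref{eq:key}.
\end{proof}

We will control $a_{N-1}-a_N$ only on average over $N$, and for this an upper bound on $a_N$ suffices. For $h\ge0$ let
\[
  \bar c_h(x,u):=\sup\bigl\{c_{G_x}(F_x^{-1}(u),t):t\in[0,1],\ |t-u|\le h\bigr\}.
\]

\begin{lemma}\label{lem:cost}
We have $\int_0^1\bar c_h(x,u)\dd u\le\|G_x-F_x\|^2+h^2$ and $a_N\le N\rho^2+9$.
\end{lemma}

\begin{proof}
Omit the subscript $x$. By \eqref{eq:cost}, $\bar c_h(x,u)$ is at most
\[
  \int_0^1\bigl(1_{\{u>F(w)\}}(G(w)+h-u)^++1_{\{u\le F(w)\}}(u+h-G(w))^+\bigr)\dd w.
\]
For each $w$, the integral of the integrand over $u$ is at most
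\[
  \tfrac12(G(w)-F(w)+h)^2+\tfrac12(F(w)-G(w)+h)^2=(G(w)-F(w))^2+h^2.
\]
This proves the first claim.

For the second, give observation $i$ the level whose rank among the $t_j$ equals the rank of $u_i$ among the $u_j$. That level is within $D+D'$ of $u_i$. Let $h_i$ be the supremum of $D+D'$ over all values of $u_i$. Then $h_i$ is independent of $(x_i,u_i)$, and $h_i\le D+D'+1/N$, so that $\Expect h_i^2\le9/N$ by \eqref{eq:DKW}. The expected cost of observation $i$ is at most $\Expect\bar c_{h_i}(x_i,u_i)\le\rho^2+9/N$.
\end{proof}

\begin{lemma}\label{lem:urn}
Let $p_N$ be the probability that a given member of a block of size $b$ belongs to a fold of size $N$. Then
\[
  p_{N+1}-p_N=\frac{p_N}{kN}\quad(1\le N<b),
  \qquad
  \sum_{N=1}^b\frac{p_N}{N}\le\frac{k+1}{b},
  \qquad
  p_N\le\frac{2N}{b^{1+1/k}}.
\]
\end{lemma}

\begin{proof}
Set $\lambda:=1/k$. The draws are exchangeable, so we may suppose that the given member is coloured first. After that its colour has weight $1+\lambda$ and the other colours have total weight 1. Hence
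\[
  p_N=\binom{b-1}{N-1}\frac{(b-N)!\,\prod_{j=1}^{N-1}(j+\lambda)}{\prod_{j=2}^{b}(j+\lambda)}.
\]
This gives $p_{N+1}/p_N=1+\lambda/N$, which is the first claim. It also gives $p_b=(1+\lambda)/(b+\lambda)\le2/b$. Since $1+\lambda/j\ge(1+1/j)^\lambda$, we have $p_N\le p_b(N/b)^\lambda$, and the third claim follows. For the second, sum the reciprocal of the fold size over all members of the block. The result is the number of folds, which is at most $k+1$, and its expectation is $b\sum_Np_N/N$.
\end{proof}

We return to the assignment system. Set $r:=r_l(G,P)$ and $\epsilon:=\sqrt{(k+1)/m}$. Condition on values of the $\xi_i$ for which the test observation is regular, and let $b\ge m$ be the size of its block. The family $\hat G$ for this block satisfies $\Expect\rho^2(\hat G)=r^2$ and is independent of the size $N$ of the test observation's fold. Given $\hat G$ and the colouring, that fold is distributed as the single fold studied above. For a fixed $\hat G$, summation by parts and Lemmas~\ref{lem:cost} and~\ref{lem:urn} give
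\begin{align*}
  \sum_{N=1}^bp_N(a_{N-1}-a_N)
  &=\sum_{N=1}^{b-1}(p_{N+1}-p_N)a_N-p_ba_b\\
  &\le\frac1k\sum_{N=1}^bp_N\frac{a_N}{N}
  \le\frac{\rho^2(\hat G)+9\epsilon^2}{k}.
\end{align*}
Let $s^2:=\Expect\|T-F_x\|^2$, where the expectation is now over $N$ and $\hat G$ as well. We have $\Expect D^2\le\Expect(1/N)\le\epsilon^2$ and $\Expect\|T-\hat G_x\|^2\le(s+r)^2$. By Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality,
\[
  s^2\le r^2+2\epsilon(s+r)+2(r^2+9\epsilon^2)/k.
\]
Therefore $(s-\epsilon)^2\le(1+2/k)r^2+2\epsilon r+19\epsilon^2\le\bigl((1+1/k)r+\sqrt{19}\,\epsilon\bigr)^2$, and so
\begin{equation}\label{eq:s}
  s\le(1+1/k)r+5.4\,\epsilon.
\end{equation}

It remains to pass from $T$ to $Q_n$. Let $D''$ be the discrepancy of the $n-1$ regular $t_i$, let $y_{\min}$ and $y_{\max}$ be the smallest and largest training responses, and set
\[
  \Delta_n^2(x):=\int_0^{y_{\min}}F_x^2+\int_{y_{\max}}^1(1-F_x)^2.
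\]
Suppose the test observation is regular. If $y_{\min}<y<y_{\max}$ and $T(y)$ has rank $i$ among the regular levels, then $Q_n(y)=(i+\tau)/(n+1)$. This is within $2/(n+1)$ of $i/(n-1)$, which is within $D''$ of $T(y)$. For $y<y_{\min}$ we have $Q_n(y)\le1/(n+1)$, and for $y>y_{\max}$ we have $Q_n(y)\ge n/(n+1)$. Hence
\begin{equation}\label{eq:QT}
  \|Q_n-F_x\|\le\|T-F_x\|+D''+\frac{2}{n+1}+\Delta_n(x).
\end{equation}
With $\bar F$ the marginal distribution function of the response,
\begin{equation}\label{eq:Delta}
  \Expect\Delta_n^2(x)\le\int_0^1\bigl(\bar F(1-\bar F)^n+(1-\bar F)\bar F^n\bigr)\le\frac{2}{n+1}.
\end{equation}
The test observation is spare with probability $2/(n+1)$, and then we use $\|Q_n-F_x\|\le1$. By Minkowski's inequality, $r_n(Q,P)$ exceeds the right-hand side of \eqref{eq:s} by at most
\[
  \frac{1}{\sqrt{n-1}}+\frac{2}{n+1}+2\sqrt{\frac{2}{n+1}}\le\frac{5}{\sqrt{n-1}}\le\frac{5}{\sqrt{2m}}\le2.5\,\epsilon.
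\]
This proves Theorem~\ref{thm:one}.

\section{Strongly universally consistent conformal predictive systems}
\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $G^1,G^2,\ldots$ be probability forecasting systems, and let $k_n\ge2$ be integers with $k_n=O(\sqrt{\ln n})$. There is a strongly universally consistent conformal predictive system $Q$ such that, for all probability measures $P$ on $\Z$ and all $n,j\ge1$,
\begin{equation}\label{eq:main}
  r_n(Q,P)\le\Bigl(1+\frac1{k_n}\Bigr)r_{n-\lfloor n/k_n\rfloor}(G^j,P)+24k_n\sqrt{\frac{\ln(j+2)}{n}}.
\end{equation}
\end{theorem}

By Lemma~\ref{lem:modes}, this contains the main theorem of \cite{Vovk}. It also reduces the problem of the best conformal rate to the corresponding problem without any requirement of validity. The \emph{minimax risk} of a \emph{model} $\MMM$, i.e., of a nonempty set of probability measures on $\Z$, is
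\[
  R_n(\MMM):=\inf_G\sup_{P\in\MMM}r_n(G,P),
\]
where $G$ ranges over all probability forecasting systems. Let us call $\MMM$ \emph{nonparametric} if $\sqrt n\,R_n(\MMM)\to\infty$, and \emph{steady} if $R_{n'}(\MMM)/R_n(\MMM)\to1$ whenever $n\to\infty$ and $n'/n\to1$.

\begin{corollary}\label{cor:minimax}
Let $\MMM_1,\MMM_2,\ldots$ be models. There is a strongly universally consistent conformal predictive system $Q$ such that, for each $j$,
\[
  R_n(\MMM_j)\le\sup_{P\in\MMM_j}r_n(Q,P)\le\tfrac32R_{\lceil n/2\rceil}(\MMM_j)+O(n^{-1/2}).
\]
If all the models are steady and nonparametric, there is one such that, for each $j$,
\[
  \sup_{P\in\MMM_j}r_n(Q,P)=(1+o(1))\,R_n(\MMM_j).
\]
\end{corollary}

\begin{proof}
Choose $G^j$ whose risk on $\MMM_j$ is at most $R_n(\MMM_j)+1/n$ for all $n$. For the first upper bound apply \eqref{eq:main} with $k_n:=2$. For the second, let $k_n\to\infty$ so slowly that $k_n=O(\sqrt{\ln n})$ and $k_n=o(\sqrt n\,R_n(\MMM_j))$ for each $j$; this is possible by diagonalization.

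The lower bound holds for every $Q$. Averaging $Q_n$ over the random numbers does not increase the risk, by Jensen's inequality. The average becomes a distribution function once it is made right-continuous and set to 0 and 1 on tails of small $\mu$-measure. This changes the risk arbitrarily little, uniformly in $P$.
\end{proof}

\begin{example}
Let $\X=[0,1]^d$, let the responses lie in $[0,1]$, and let $\mu$ have constant density there. Consider the models given by $\|F_x-F_{x'}\|\le L|x-x'|^\gamma$, where $0<\gamma\le1$. Let $G^j$ output the empirical distribution function of the responses in the cell of $x$, for the partition of $\X$ into $j^d$ equal cubes. The usual bias--variance calculation gives $r_n^2(G^j,P)\le L^2(\sqrt d/j)^{2\gamma}+j^d/n$. Taking $k_n:=2$ and $j\approx n^{1/(2\gamma+d)}$ in \eqref{eq:main}, we see that one conformal predictive system has $r_n^2=O(n^{-2\gamma/(2\gamma+d)})$ for all $\gamma$ and $L$ at once. This is the minimax rate found by Pic et al.\ \cite{Pic} for unrestricted forecasters.
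\end{example}

If no competitors are prescribed, convergence in probability in \eqref{eq:weak} can be replaced literally by almost sure convergence.

\begin{theorem}\label{thm:pointwise}
There is a strongly universally pointwise consistent conformal predictive system.
\end{theorem}

\section{Stability of assignment systems}
\label{sec:stability}

Theorem~\ref{thm:one} controls only expectations. For almost sure statements we show that, when the base forecasts are good on average, the assignment changes all of them very little. The first lemma is set in the single fold of Section~\ref{sec:proof-one}.

\begin{lemma}\label{lem:stability}
Let $0<\delta<1/2$, $\rho\le\delta$, and $N\ge\delta^{-2}$. Outside an event of probability at most $5e^{-2N\delta^4}$, we have $\|T-G_x\|^2\le17\sqrt\delta$ simultaneously for all values $x$ of the last predictor.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cost}, $\Expect\bar c_{4\delta}(x_i,u_i)\le17\delta^2$. So, by \eqref{eq:DKW} and Hoeffding's inequality, outside an event of the stated probability,
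\[
  D\le\delta,\qquad D'\le\delta,\qquad\sum_{i<N}\bar c_{4\delta}(x_i,u_i)\le18N\delta^2.
\]
Assume these inequalities, and replace the last observation by an arbitrary $(x,y)$, keeping the number $u_N$ attached to it. Renumber the observations in increasing order of $u_i$, and the levels in increasing order. Then both $u_i$ and $t_i$ are within $\delta$ of $i/N$. Let $c_{ij}$ be the cost of assigning $t_j$ to observation $i$, and set $d:=\lceil\delta N\rceil\le2\delta N$. If a map $\phi$ of $\{1,\ldots,N\}$ into itself satisfies $|\phi(i)-i|\le d$ for all $i$, then $|t_{\phi(i)}-u_i|\le4\delta$, and so
\[
  \sum_ic_{i\phi(i)}\le18N\delta^2+1\le19N\delta^2.
\]

Let $\sigma$ be the chosen optimal assignment. By linear programming duality, there are numbers $v_1,\ldots,v_N$ such that
\begin{equation}\label{eq:dual}
  c_{i\sigma(i)}+v_{\sigma(i)}\le c_{ij}+v_j\qquad\text{for all }i,j.
\end{equation}
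Since $\sigma$ is onto and costs are 1-Lipschitz in the level, $|v_j-v_{j'}|\le|t_j-t_{j'}|$. Summing \eqref{eq:dual} with $j:=\phi(i)$ and dropping the nonnegative $c_{i\sigma(i)}$ gives
\begin{equation}\label{eq:shift}
  \sum_i\bigl(v_i-v_{\phi(i)}\bigr)\le19N\delta^2.
\end{equation}
Let $S_j:=v_j+\dots+v_{j+d-1}$ for $1\le j\le N-d+1$, and take $j<j'$ in this range. If $\phi(i):=i+d$ for $j\le i<j'$ and $\phi$ is the identity elsewhere, the left-hand side of \eqref{eq:shift} is $S_j-S_{j'}$. If instead $\phi(i+d):=i$ for $j\le i<j'$, it is $S_{j'}-S_j$. So the averages $S_j/d$ differ by at most $19\delta$. Each $v_i$ is within $d/N+2\delta\le4\delta$ of any average that includes it. Hence $\max_jv_j-\min_jv_j\le27\delta$.

Some level $t_j$ is within $1/N+\delta\le2\delta$ of $G_x(y)$, and so costs at most $2\delta$ for the observation $(x,y)$. Now \eqref{eq:dual} gives
\[
  c_{G_x}(y,T(y))\le29\delta=:h^2,
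\]
and this holds for all $x$ and $y$. Extend $G_x$ by 0 on $(-\infty,0]$ and by 1 on $[1,\infty)$. By \eqref{eq:cost}, the left-hand side is at least $h(T(y)-G_x(y+h))^+$ and at least $h(G_x(y-h)-T(y))^+$. Therefore
\[
  |T(y)-G_x(y)|\le G_x(y+h)-G_x(y-h)+h.
\]
Integrating over $y$, we get $\|T-G_x\|^2\le\int|T-G_x|\le3h\le17\sqrt\delta$.
\end{proof}

Now consider an assignment system whose base system and parameters $k_n,l_n,m_n$ depend on $n$. Let $\hat G^{(n)}$ be the family output by the base system for sample size $n$ when it is trained on $l_n$ independent observations from $P$.

\begin{lemma}\label{lem:transfer}
Suppose that $\sum_nm_n^{-1-1/k_n}<\infty$ and that $\sum_n\Prob(\rho(\hat G^{(n)})>\delta)<\infty$ for all $\delta>0$. Then the assignment system is strongly consistent for $P$. It is strongly pointwise consistent if, in addition, $\sum_n\Prob(\|\hat G^{(n)}_x-F_x\|>\delta)<\infty$ for $P_{\X}$-almost all $x$ and all $\delta>0$.
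\end{lemma}

\begin{proof}
The test triple is the same for all $n$, so almost surely the test observation is regular from some $n$ on. Given that it is regular, the family $\hat G$ for its block is distributed as $\hat G^{(n)}$. Fix $\delta\in(0,1/2)$. By Lemma~\ref{lem:urn}, the conditional probability that $\rho(\hat G)>\delta$ or the conclusion of Lemma~\ref{lem:stability} fails is at most
\[
  \Prob\bigl(\rho(\hat G^{(n)})>\delta\bigr)+m_n^{-1-1/k_n}\sum_{N=1}^\infty2N\bigl(1_{\{N<\delta^{-2}\}}+5e^{-2N\delta^4}\bigr).
\]
This is summable over $n$. By the Borel--Cantelli lemma, $\rho(\hat G)\to0$ and $\sup_x\|T-\hat G_x\|\to0$ a.s. Likewise, $D''\to0$ a.s.\ by \eqref{eq:DKW}. Since $\Delta_n(x)$ is decreasing in $n$, \eqref{eq:Delta} shows that both $\Delta_n(x)$ and $\int\Delta_n^2\dd P_{\X}$ tend to 0 a.s.

Now \eqref{eq:QT} gives $\int\|Q_n-F_x\|^2P_{\X}(\mathrm{d}x)\to0$ a.s. Integrating over $\theta$ and $\tau$, by Fubini's theorem and bounded convergence, we obtain \eqref{eq:strong}. Under the additional assumption, the Borel--Cantelli lemma applied conditionally on $x$ gives $\|\hat G_x-F_x\|\to0$ a.s., and then \eqref{eq:QT} gives $\|Q_n-F_x\|\to0$ a.s.
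\end{proof}

\section{Proof of Theorem~\ref{thm:pointwise}}
\label{sec:proof-pointwise}

As in \cite{Vovk}, we identify $\X$ with a Borel set of reals, here a subset of $[0,1)$, and combine dyadic histograms with L\'evy's martingale convergence theorem. Let $J$ be the largest power of 2 not exceeding $\sqrt n$, and cut $[0,1)$ into $J$ equal half-open cells. Let $G^0_{n,x}$ be the empirical distribution function of the responses whose predictors are in the cell of $x$, or the distribution function of $U$ if there are none.

\begin{lemma}\label{lem:histogram}
For every $P$ and $\delta>0$, $\Prob(\rho(G^0_n)>\delta)=O(n^{-2})$. For $P_{\X}$-almost all $x$ and all $\delta>0$, $\Prob(\|G^0_{n,x}-F_x\|>\delta)=O(n^{-2})$.
\end{lemma}

\begin{proof}
Let $F_{n,x}$ be the distribution function of the response given that the predictor is in the cell of $x$. The partitions are nested and generate the Borel $\sigma$-algebra. So, by L\'evy's theorem, for each $w$ we have $F_{n,x}(w)\to F_x(w)$ for almost all $x$. By Fubini's theorem and bounded convergence, $\|F_{n,x}-F_x\|\to0$ for almost all $x$ and in $L^2(P_{\X})$.

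Call a cell \emph{heavy} if its probability is at least $J^{-3/2}$. The other cells have total probability at most $J^{-1/2}$, which is summable over the powers of 2. So almost every $x$ is in a heavy cell from some $n$ on.

The number $\nu$ of training predictors in a heavy cell is binomial with mean at least $n^{1/4}$. By \eqref{eq:DKW} applied conditionally on $\nu$, the probability that $\|G^0_{n,x}-F_{n,x}\|>\delta/2$ on this cell is at most
\[
  2\Expect e^{-\nu\delta^2/2}\le2\exp\bigl(-(1-e^{-\delta^2/2})n^{1/4}\bigr).
\]
There are at most $\sqrt n$ cells. Hence, with probability $1-O(n^{-2})$, we have $\|G^0_{n,x}-F_{n,x}\|\le\delta/2$ on all heavy cells. Both claims follow by the triangle inequality.
\end{proof}

For $n\ge3$, use the assignment system based on $G^0$ with $k_n:=1$ and $l_n:=m_n:=\lfloor n/3\rfloor$. By Lemma~\ref{lem:histogram}, all assumptions of Lemma~\ref{lem:transfer} hold for every $P$. This proves Theorem~\ref{thm:pointwise}.

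\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

We add the histogram system $G^0$ to $G^1,G^2,\ldots$ and merge them by the standard progressive mixture rule \cite{Catoni}. (Exponential weights were applied to the continuous ranked probability score in \cite{VT}.)

Fix $n$ and write $k:=k_n$. If $n<12k$, which happens for finitely many $n$, the right-hand side of \eqref{eq:main} exceeds 1 and we use the Dempster--Hill system. Otherwise set
\[
  n':=n-\lfloor n/k\rfloor,\qquad m=m_n:=\lfloor n/(3k)\rfloor,\qquad l:=n'+m.
\]
Then $n'\ge n/2$, $m\ge n/(4k)$, and $l+2m\le n$.

The base system $G$ processes $l$ observations as follows. It trains each $G^j$, $j\ge0$, on the first $n'$ of them, obtaining a family $\hat G^j$. For a family $H=(H_x)$ and $i=1,\ldots,m$, write $\ell_i(H):=\ell(H_{x_{n'+i}},y_{n'+i})$. Let $M^i$ be the mixture of the $\hat G^j$ with weights proportional to
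\[
  W^i_j:=\frac{1}{(j+1)(j+2)}\exp\Bigl(-\frac12\sum_{i'<i}\ell_{i'}(\hat G^j)\Bigr).
\]
The output is $\hat G^{(n)}:=\frac1m\sum_{i=1}^mM^i$.

The function $g\mapsto e^{-\|g\|^2/2}$ is concave on the unit ball of $L^2(\mu)$, since its second derivative in a direction $h$ has the sign of $\langle g,h\rangle^2-\|h\|^2$. So Jensen's inequality gives $e^{-\ell_i(M^i)/2}\ge\sum_jW_j^{i+1}/\sum_jW^i_j$. Multiplying over $i$ and using $\sum_jW^1_j=1$, we obtain, for every $j\ge0$,
\begin{equation}\label{eq:regret}
  \sum_{i=1}^m\bigl(\ell_i(M^i)-\ell_i(\hat G^j)\bigr)\le4\ln(j+2).
\end{equation}
The $i$th term lies in $[-1,1]$. By \eqref{eq:proper}, its conditional expectation given the earlier observations is $\rho^2(M^i)-\rho^2(\hat G^j)$. By convexity, $\rho^2(\hat G^{(n)})\le\frac1m\sum_i\rho^2(M^i)$. Taking expectations in \eqref{eq:regret} therefore gives
\[
  r_l(G,P)\le r_{n'}(G^j,P)+2\sqrt{\ln(j+2)/m}.
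\]
Let $Q$ be the assignment system based on $G$ with parameters $k,l,m$. By the bound of Theorem~\ref{thm:one}, for $j\ge1$ the risk $r_n(Q,P)$ exceeds $(1+1/k)r_{n'}(G^j,P)$ by at most
\[
  3\sqrt{\frac{4k\ln(j+2)}{n}}+8\sqrt{\frac{4k(k+1)}{n}}
  \le\bigl(3\sqrt2+8\sqrt6\bigr)k\sqrt{\frac{\ln(j+2)}{n}}.
\]
As $3\sqrt2+8\sqrt6<24$, this proves \eqref{eq:main}.

It remains to check the first two assumptions of Lemma~\ref{lem:transfer}. By \eqref{eq:regret} with $j=0$ and the Azuma--Hoeffding inequality,
\[
  \Prob\Bigl(\rho^2(\hat G^{(n)})>\rho^2(\hat G^0)+\frac{4\ln2}{m_n}+\delta\Bigr)\le e^{-m_n\delta^2/8}.
\]
Together with Lemma~\ref{lem:histogram} and $n'\ge n/2$, this shows that $\Prob(\rho(\hat G^{(n)})>\delta)$ is summable for every $\delta>0$. Finally, $k_n=O(\sqrt{\ln n})$ implies that, for some $c>0$,
\[
  m_n^{-1-1/k_n}=O\Bigl(\frac{\sqrt{\ln n}}{n}\,e^{-c\sqrt{\ln n}}\Bigr),
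\]
which is summable. So $Q$ is strongly consistent for every $P$, and the proof is complete.

\section{Conclusion}
\label{sec:conclusion}

Under the continuous ranked probability score, the exact validity of conformal predictive systems is compatible with strong universal consistency, and it is asymptotically free in steady nonparametric models. We have not settled the following questions.
\begin{itemize}
\item
Can the system of Theorem~\ref{thm:main} always be made strongly pointwise consistent? Theorems~\ref{thm:main} and~\ref{thm:pointwise} use different base systems.
\item
Can the factor $1+1/k$ in Theorem~\ref{thm:one} be replaced by 1 with a remainder of order $m^{-1/2}$?
\item
What does validity cost under other losses, such as the Wasserstein distances?
\end{itemize}

\appendix
\section{Two impossibility results}

Under $P=P_{\X}\times\mu$, the forecasting system that always outputs $\mu$ has zero risk. So the next proposition shows that the remainder in \eqref{eq:main}, which has order $n^{-1/2}$ for constant $k_n$, cannot be made $o(n^{-1/2})$. For conformal calibrators this order was found in \cite{Calibrators}. The proof uses a standard computation of an expected Wasserstein distance (see, e.g., \cite{BL}).

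\begin{proposition}
If $P=P_{\X}\times\mu$, every conformal predictive system $Q$ satisfies $r_n^2(Q,P)\ge1/(6(n+1))$.
\end{proposition}

\begin{proof}
On the scale where $\mu=U$, we have $r_n^2(Q,P)=\Expect(Q_n(y)-y)^2$, where $y$ is the true test response. Condition on the multiset of the $n+1$ extended observations. Then $Q_n(y)$ is uniform, while $y$ has the empirical distribution function $V$ of the $n+1$ responses. The monotone coupling minimizes the mean squared distance, so the conditional expectation is at least
\[
  \int_0^1(V^{-1}(t)-t)^2\dd t=\int_0^1(V(w)-w)^2\dd w.
\]
(Both sides equal the integral of $2|t-w|$ over the region between the graph of $V$ and the diagonal.) The expectation of the right-hand side is $\int_0^1w(1-w)\dd w/(n+1)$.
\end{proof}

The open problem in \cite{Vovk} also mentions almost sure convergence in the online protocol. Our systems satisfy \eqref{eq:online}, and the averaging there cannot be dropped.

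\begin{proposition}
Let $\X$ be infinite. For every conformal predictive system there are a probability measure $P$ and a bounded continuous $f$ such that, in the online protocol, almost surely
\[
  \Bigl|\int f\dd Q_n-\int f\dd F_{x_{n+1}}\Bigr|\ge\frac12\quad\text{for infinitely many }n.
\]
\end{proposition}

\begin{proof}
Give distinct points $x^1,x^2,\ldots$ the probabilities $2^{-1},2^{-2},\ldots$\,. Fix two possible responses, and let $f$ equal 0 at one and 1 at the other. Choose $P$ at random by attaching one of the two responses to each $x^i$, using independent fair coins. Almost surely, there are infinitely many $n$ for which $x_{n+1}$ has not appeared before. For such $n$, given all predictors, all random numbers, and the earlier responses, $\int f\dd F_{x_{n+1}}=f(y_{n+1})$ is a fair bit. So the displayed inequality has conditional probability at least $1/2$. By the conditional Borel--Cantelli lemma it holds infinitely often a.s., and by Fubini's theorem this is so for some fixed $P$.
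\end{proof}

\end{document}
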